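\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[vmargin=1in,hmargin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\M{\mathcal{M}}
\def\IG{\mathrm{IG}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\title{Two Axiomatic Characterizations of an Identifiable Indirect Effect under Exposure-Induced Confounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal explanations of predictions and decisions often depend on how much of an effect passes through a given mediator. The natural indirect effect measures this, but it is not identifiable when the exposure influences a confounder of the mediator and the outcome. Its randomized substitute is identifiable, but can be nonzero when no individual's effect is mediated. Miles (2023) asked whether any nontrivial measure meets the sharp null and monotonicity criteria while remaining identifiable under such confounding. We answer affirmatively for real-valued exposures, under regularity conditions that leave the natural effect unidentified. The measure is obtained by applying Integrated Gradients to the mean nested counterfactual. We prove that it is the only solution of each of two sets of axioms, and that neither set has a solution without cross-world independence.
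\end{abstract}

\section{Introduction}
Machine learning systems are increasingly judged by the routes along which an input affects a decision. Path-specific fairness, for example, permits some routes and forbids others \cite{NS18,Chi19}, and graph-based explanations divide a prediction among the paths of a causal graph \cite{WWL21,SM24}. The standard way to measure a route is the natural indirect effect \cite{RG92,Pea01}. However, if the exposure affects a variable that influences both the mediator and the outcome, this effect cannot be learned from any amount of observational or experimental data \cite{ASP05}. Such a variable is called an exposure-induced confounder, or a recanting witness.

A common response is to use randomized interventional effects \cite{VVR14}. Miles \cite{Mil23} proposed that an indirect effect should vanish when no individual has one, and should have the right sign when all individuals agree. He showed that the randomized effect fails these criteria, and wrote:
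\begin{quote}
``An essential open question is whether there exist any nontrivial effect measures that satisfy these criteria, either in the presence of an exposure-induced confounder or in the absence of cross-world counterfactual independencies.''
\end{quote}

We approach this question through feature attribution. In the work of Lundstrom and Razaviyayn \cite{LR25}, basic axioms allow any mixture of monotone paths from a baseline to an input, and further requirements select the straight path of Integrated Gradients (IG). Mediation has the same structure. Natural effects follow the boundary of a square of counterfactuals, and it turns out that identifiability selects the diagonal. We call the resulting quantities the \textit{integrated effects}, and we prove the following.

\begin{enumerate}
\item For a real-valued exposure and independent, differentiable mechanisms, the integrated direct and indirect effects are identifiable with any number of exposure-induced confounders. They meet Miles's criteria and sum to the total effect. The same holds for every set of paths in a causal graph.
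\item With one confounder, it suffices that the confounder responds continuously to the dose and that one regression function is smooth. The mediator and the outcome may be discrete.
\item The integrated effects are the only pair satisfying identifiability, monotonicity, completeness, averaging, and linearity. A second characterization concerns the indirect effect alone.
\item Without cross-world independence, neither set of axioms can be satisfied.
\end{enumerate}

Miles works with a binary exposure and notes that his results extend to real-valued ones. Our affirmative answer is for the real-valued case, with the hypotheses of his criteria stated over the whole range of doses. Section~\ref{sec:limits} explains why a complete decomposition needs this restriction.

\section{Related Works}
Several ways around a recanting witness are known. One can add assumptions, such as a binary confounder that responds monotonically \cite{TV14}. One can group paths by their first edge, which identifies $K+1$ components among the $2^K$ paths through $K$ ordered mediators \cite{ASP05,Zho22}. One can also replace some counterfactuals by independent draws \cite{VVR14,Dia24,VWL24}. The effects of \cite{Dia24,VWL24} meet null criteria formulated path by path. This differs from Miles's criterion, whose hypothesis can hold when every edge is active. Path effects built from independent draws can also have the opposite sign to their natural counterparts \cite{Sha26}.

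IG \cite{STY17} is the attribution form of the Aumann--Shapley value \cite{AS74}. Mixtures of monotone path methods were characterized in \cite{Fri04,LHR22}, and four characterizations of IG are given in \cite{LR25}. One of these, following Young \cite{You85}, uses monotonicity to trap an attribution between those of simpler functions. Both of our uniqueness proofs end with that device. For a single deterministic network, our indirect effect is the conductance of a neuron \cite{DSY19}, and its integrand is the instantaneous indirect effect of \cite{Sto80,HP10}. IG has also been extended to causally related features \cite{MIV26}. Thus the individual-level formula is not ours. We prove that its population average is nonparametrically identifiable despite recanting witnesses, and that this property characterizes it.

Identification of derivatives has a long history in econometrics. Chesher \cite{Che03} treats triangular systems that are monotone in their disturbances. Hoderlein and Mammen \cite{HM07} show that the conditional mean derivative of a scalar response is identified without monotonicity, and Kasy \cite{Kas22} shows that this fails for vector responses. The one-variable step in Lemma~\ref{lem:key} is an integrated form of the Hoderlein--Mammen identity.

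\section{Preliminaries}

\subsection{Causal Model Notations}
Let $V_0,V_1,\dots,V_n$ be variables in causal order. The exposure $V_0$ is a \textit{dose} $x\in[0,1]$, and we compare dose $1$ with the baseline dose $0$. The other variables are real. A \textit{mechanism} for $V_j$ is a $C^1$ function $f_j:[0,1]\times\R^{j-1}\to\R$ such that, for some $K$ and $q$,
\begin{equation}\label{eq:growth}
|f_j(v)|+|\nabla f_j(v)|\le K(1+|v|)^q .
\end{equation}
A mechanism may ignore some of its arguments, so every acyclic graph is included. A \textit{unit} is a tuple $f=(f_1,\dots,f_n)$ and describes one individual. We write $V_j(x)$ for the value of $V_j$ when the unit receives dose $x$.

\begin{definition}[Model]
A model is a jointly measurable random unit for which \eqref{eq:growth} holds with a fixed $q$ and a random $K$ having moments of all orders. Its $j^{\text{th}}$ \textit{kernel} $P_j(\cdot\mid v)$ is the law of $f_j(v)$. We denote by $\M$ the class of models in which $f_1,\dots,f_n$ are independent.
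\end{definition}

These are the usual structural equation models with independent errors, restricted to differentiable equations. The errors may have any dimension, and no monotonicity, additivity, or rank preservation is assumed. We regard a unit as a deterministic model. Pre-exposure covariates are handled by conditioning on them and averaging at the end.

The kernels determine the result of every experiment that sets some variables and observes the others. If the dose is assigned independently of the unit and the data have full support, the kernels are the weakly continuous versions of the observed conditional distributions. They do not determine the joint law of a variable at two different doses.

For mediation we put $n=k+2$ and call the variables $Z_1,\dots,Z_k$ (the confounders), $M$ (the mediator), and $Y$ (the outcome). The last two mechanisms are written $f_M$ and $f_Y$. The nested counterfactual and its mean are
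\[
h_f(s,t)=Y(s,M(t))=f_Y\big(s,Z(s),M(t)\big),\qquad H(s,t)=\E\,h_f(s,t).
\]
Here the mediator behaves as under dose $t$, and everything else as under dose $s$. By \eqref{eq:growth}, $h_f$ and $\nabla h_f$ are bounded on $[0,1]^2$ by a polynomial in $K$. Hence $H$ is $C^1$ and $\nabla H=\E\nabla h_f$.

\begin{definition}[Mediation Method]
A mediation method assigns to each model a direct effect $D\in\R$ and an indirect effect $I\in\R$.
\end{definition}

\subsection{Axiomatic Approach}
We begin with the causal counterpart of implementation invariance. Models that no experiment distinguishes should receive the same explanation.
\begin{enumerate}[series=ax]
\item \textit{Identifiability}: Two models with the same kernels have the same $D$ and the same $I$.
\end{enumerate}
Next come Miles's criteria, together with their mirror images for the direct effect.
\begin{enumerate}[resume=ax]
\item \textit{Sharp Null}: If almost surely $h_f(s,t)$ does not vary in $t$ on $[0,1]^2$, then $I=0$. The same holds with $s$ and $D$.
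\item \textit{Monotonicity}: If almost surely $h_f(s,t)$ is non-decreasing (non-increasing) in $t$ on $[0,1]^2$, then $I\ge0$ ($I\le0$). The same holds with $s$ and $D$.
\end{enumerate}
This form of the sharp null for non-binary exposures is the one in \cite[Definition 4 and P3]{Dia24}. Monotonicity implies the sharp null criterion, which in turn implies Miles's third criterion, the sharper null. Axioms 2 and 3 play the roles that dummy and non-decreasing positivity play in attribution.

The remaining axioms say that the effects account for the total effect, summarize individual effects, and respect sums of outcomes.
\begin{enumerate}[resume=ax]
\item \textit{Completeness}: $D+I=H(1,1)-H(0,0)$.
\item \textit{Averaging}: The effects of a model are the expectations of the effects of its units.
\item \textit{Linearity}: The effects of a unit are linear in $f_Y$ when its other mechanisms are fixed.
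\end{enumerate}

The natural effects $D=H(1,0)-H(0,0)$ and $I=H(1,1)-H(1,0)$ satisfy axioms 2--6. Differentiability does not make them identifiable. Take independent standard Gaussians $U_1,\dots,U_4$, a constant $\kappa$, and
\begin{equation}\label{eq:example}
Z=x+U_1\cos\kappa x+U_2\sin\kappa x,\qquad M=x+Z+U_3,\qquad Y=ZM+U_4 .
\end{equation}
The kernels do not depend on $\kappa$. Yet $H(s,t)=2st+\cos(\kappa(s-t))$, so the natural indirect effect is $3-\cos\kappa$.

Nor does differentiability repair the randomized effects, which replace $M(t)$ by an independent copy. In the spirit of Miles's counterexample, let $U$ be a fair bit and put $Z=x+U$, $M=x(Z-x)$, $Y=(1+x-Z)M$. Then $h_f\equiv0$, while the randomized indirect and direct effects are $1/4$ and $0$.

\subsection{The Integrated Effects}
The natural effects integrate the two partial derivatives of $H$ along the path $(0,0)\to(1,0)\to(1,1)$. IG integrates them along the diagonal.

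\begin{definition}[Integrated Effects]
The integrated direct and indirect effects are the IG attributions of $H$ at the input $(1,1)$ with baseline $(0,0)$:
\[
D^{\IG}=\int_0^1\frac{\partial H}{\partial s}(x,x)\,dx,\qquad
I^{\IG}=\int_0^1\frac{\partial H}{\partial t}(x,x)\,dx .
\]
\end{definition}

Since $H$ is $C^1$, $I^{\IG}$ is the limit obtained by raising the dose in small steps and adding up the natural indirect effects of the steps. It equals the natural indirect effect whenever $H$ is a function of $s$ plus a function of $t$. In particular, it gives the usual sum of products of coefficients in a linear model, and the total effect under full mediation. In \eqref{eq:example}, $D^{\IG}=I^{\IG}=1$ for every $\kappa$.

Axioms 2--6 are quickly verified.
\begin{itemize}
\item Sharp null and monotonicity: constancy and monotonicity in an argument pass from $h_f$ to $H$, and fix the sign of the integrand.
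\item Completeness: the two integrands sum to $\frac{d}{dx}H(x,x)$.
\item Averaging and linearity: $\nabla H=\E\nabla h_f$, and $h_f$ is linear in $f_Y$.
\end{itemize}

\section{Identifying the Integrated Effects on Any Causal Graph}
Although $H$ is not identifiable, its gradient on the diagonal is. We prove this for all paths at once. A \textit{path} is an increasing sequence of indices. For a path $\pi$ starting at $0$, define
\[
W_\pi(x)=\prod_{(i,j)\text{ an edge of }\pi}\frac{\partial f_j}{\partial v_i}\big(V_0(x),\dots,V_{j-1}(x)\big).
\]

\begin{lemma}\label{lem:key}
Let $g$ be continuous with polynomial growth, let $\pi$ be a path starting at $0$, and let $x\in[0,1]$. On $\M$, the quantity $\E[g(V_0(x),\dots,V_n(x))\,W_\pi(x)]$ depends only on the kernels.
\end{lemma}

Now give each of the $2^{n-1}$ paths $\pi$ from $0$ to $n$ its own dose $x_\pi$. For a path $\sigma$ from $j$ to $n$, define recursively
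\[
V^\sigma=x_\sigma\ \text{ if }j=0,\qquad V^\sigma=f_j\big(V^{(0,\sigma)},\dots,V^{(j-1,\sigma)}\big)\ \text{ if }j>0,
\]
where $(i,\sigma)$ is $\sigma$ with $i$ prepended. Then $V^{(n)}$ is the usual path-specific counterfactual outcome. Let $\IG_\pi$ be the IG attribution to $x_\pi$ of the function $\E V^{(n)}$, from all doses $0$ to all doses $1$. For a set $\Pi$ of paths, let $h_\Pi(s,t)$ be the value of $V^{(n)}$ when the paths in $\Pi$ receive dose $t$ and the others receive dose $s$.

\begin{theorem}[Identification on $\M$]\label{thm:id}
On $\M$, the following hold.
\begin{enumerate}
\item[i.] Each $\IG_\pi$ equals $\int_0^1\E W_\pi(x)\,dx$ and depends only on the kernels.
\item[ii.] $\sum_\pi\IG_\pi=\E V_n(1)-\E V_n(0)$.
\item[iii.] For every set $\Pi$ of paths, if almost surely $h_\Pi$ is constant, non-decreasing, or non-increasing in $t$, then $\sum_{\pi\in\Pi}\IG_\pi$ is zero, non-negative, or non-positive, respectively.
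\end{enumerate}
\end{theorem}

Taking $\Pi$ to be the paths through $M$ answers the first part of Miles's question in this setting.

\begin{corollary}\label{cor:miles}
For every number $k$ of exposure-induced confounders, the integrated effects satisfy axioms 1--6 on $\M$.
\end{corollary}

Appendix~\ref{app:id} proves these three statements. One consequence concerns learned generative models. Any model in $\M$ that reproduces the kernels has the correct integrated effects, even if its individual counterfactuals are wrong. Sampling a dose and a unit from it and differentiating gives an unbiased estimate of each $\IG_\pi$.

\section{Extending the Integrated Effects to Continuous Responses}
With a single confounder, as in \cite{Mil23}, no individual mechanism needs to be differentiable. Let the three mechanisms still be independent and jointly measurable, and let $M$ take values in any measurable space. For $p=(x,z)$ and $p'=(x',z')$, put
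\[
Q(p,p')=\E f_Y\big(p,f_M(p')\big)=\int\E[f_Y(p,m)]\;P_M(dm\mid p').
\]
This function is determined by the kernels, and it can be smooth when $M$ and $Y$ are discrete. Let $\M^c$ be the class of these models for which:
\begin{itemize}
\item $x\mapsto Z(x)\in\R$ is almost surely continuous, and $\sup_x\E|Z(x)|^r<\infty$ for all $r\ge1$;
\item the expectations defining $Q$ and $H$ converge absolutely, and $Q$ is $C^2$ with derivatives of order at most two growing polynomially.
\end{itemize}
Define
\[
a(p)=\frac{\partial Q}{\partial x'}(p,p),\qquad b(p)=\frac{\partial Q}{\partial z'}(p,p),\qquad B(x,z)=\int_0^z b(x,u)\,du .
\]

\begin{theorem}[Extension to $\M^c$]\label{thm:cont}
On $\M^c$, put
\begin{equation}\label{eq:formula}
I=\E B(1,Z(1))-\E B(0,Z(0))+\int_0^1\E\Big[\Big(a-\frac{\partial B}{\partial x}\Big)(x,Z(x))\Big]dx
\end{equation}
and $D=H(1,1)-H(0,0)-I$. This method satisfies identifiability, sharp null, monotonicity, and completeness. On $\M\cap\M^c$ it equals $(D^{\IG},I^{\IG})$.
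\end{theorem}

Every expectation in \eqref{eq:formula} involves one dose only, so it is an explicit identification formula. The confounder may be nowhere differentiable in the dose, and individuals may exchange ranks arbitrarily often. The proof is in Appendix~\ref{app:cont}.

\section{Characterizing the Integrated Effects with Identifiability}

\subsection{Characterizing the Pair of Effects}
When $k=0$, the whole function $H$ is identifiable. Every monotone path across the square then gives a method satisfying axioms 1--6, as it would in attribution. A single exposure-induced confounder removes this freedom, with no appeal to symmetry or scale invariance.

\begin{theorem}[Characterization of the Pair on $\M$]\label{thm:pair}
Let $k\ge1$ and let $(D,I)$ be a mediation method on $\M$. The following are equivalent:
\begin{enumerate}
\item[i.] $(D,I)$ satisfies identifiability, monotonicity, completeness, averaging, and linearity.
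\item[ii.] $(D,I)=(D^{\IG},I^{\IG})$.
\end{enumerate}
\end{theorem}

The main step is that identifiability makes a method local in the dose. Two individuals can exchange portions of their mechanisms without changing any kernel. We use such exchanges to show that, if the outcome is nonzero only on some interval of doses, the mediator's behavior away from that interval is irrelevant. Monotonicity then determines the method one short interval at a time. The proof is in Appendices~\ref{app:local} and~\ref{app:pair}.

\subsection{Characterizing the Indirect Effect Alone}
Miles's criteria do not mention a direct effect. All requirements on $D$ can be replaced by two conditions on the indirect effect of a unit.
\begin{enumerate}[resume=ax]
\item \textit{Full Mediation}: If $f_Y$ is a function of the mediator only, then $I=h_f(1,1)-h_f(0,0)$.
\item \textit{Continuity}: If $\chi_r\to0$ in $C^1[0,1]$, then the indirect effect of the unit with mediator mechanism $f_M(x,z)+\chi_r(x)$ tends to that of the original unit.
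\end{enumerate}
The first fixes the scale and excludes the zero measure. The second asks that a small change in the mediator's response have a small consequence.

\begin{theorem}[Characterization of the Indirect Effect on $\M$]\label{thm:single}
Let $k\ge1$ and let $I$ assign a number to each model in $\M$. The following are equivalent:
\begin{enumerate}
\item[i.] $I$ satisfies full mediation, continuity, and the parts of identifiability, monotonicity, averaging, and linearity that concern $I$.
\item[ii.] $I=I^{\IG}$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:single}.

\section{Limits of Identification}\label{sec:limits}

\subsection{Dropping Cross-World Independence}
Let $\M^{sw}$ be the class of models in which, for each fixed $(v_0,\dots,v_{n-1})$, the random variables $f_j(v_0,\dots,v_{j-1})$, $1\le j\le n$, are independent. This is the single-world model of Robins \cite{Rob86}, to which the second part of Miles's question refers. Here our axioms have no solution, even without a confounder.

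\begin{theorem}[Impossibility on $\M^{sw}$]\label{thm:sw}
Let $k\ge0$. No method on $\M^{sw}$ satisfies the axioms in Theorem~\ref{thm:pair}, and no indirect effect on $\M^{sw}$ satisfies the axioms in Theorem~\ref{thm:single}.
\end{theorem}

The proof is in Appendix~\ref{app:sw}.

\subsection{Jumps, Dependent Confounders, and Binary Exposures}
The standard device of coupling the same marginals in two ways \cite{ASP05} shows why our other hypotheses are present. Let $U$ be uniform on $[0,2\pi)$, let the confounder be an angle $\Theta$, and put
\[
M=\cos(\Theta+\pi x),\qquad Y=M\cos\Theta .
\]
If $\Theta(x)=U$, then $h_f(s,t)=\cos U\cos(U+\pi t)$, and the sharp null forces $D=0$. If $\Theta(x)=U-\pi x \bmod 2\pi$, then $h_f(s,t)=\cos U\cos(U-\pi s)$, and it forces $I=0$. The two models have the same kernels and total effect $-1$. So identifiability, sharp null, and completeness are incompatible on any class containing both.

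Read with $Z=\Theta$, this shows that Theorem~\ref{thm:cont} fails if the confounder may jump. Read with $(Z_1,Z_2)=(\cos\Theta,\sin\Theta)$, all mechanisms are smooth, and it shows that Corollary~\ref{cor:miles} fails if two confounders share hidden noise, even when their joint law at each dose is known. Restricted to $x\in\{0,1\}$, it shows that intermediate doses are needed.

\section{Conclusion}
Table~\ref{tab} compares the methods and collects the two characterizations.

\begin{table}[h!]
\centering
\begin{tabular}{|l|c|c|c||c|c|}
\hline
Axiom & Natural & Randomized & Integrated & Theorem \ref{thm:pair} & Theorem \ref{thm:single}\\
\hline\hline
Identifiability & - & x & x & x & x\\ \hline
Sharp Null & x & - & x & - & -\\ \hline
Monotonicity & x & - & x & x & x\\ \hline
Completeness & x & - & x & x & -\\ \hline
Averaging & x & - & x & x & x\\ \hline
Linearity & x & x & x & x & x\\ \hline
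Full Mediation & x & x & x & - & x\\ \hline
Continuity & x & x & x & - & x\\ \hline
\end{tabular}
\caption{On the left, the axioms each method satisfies on $\M$ when $k\ge1$. On the right, the axioms each characterization assumes. Theorem~\ref{thm:single} assumes them for the indirect effect only.}
\label{tab}
\end{table}

For a real-valued exposure, a recanting witness does not force a choice between identifiability and an individual-level meaning. It determines which effect has both. The price is cross-world independence and continuity or differentiability of individual responses, none of which an experiment can verify. Our results also concern identification only. Rates for estimating \eqref{eq:formula} from finite samples remain to be studied.

\appendix
\section*{Appendix}
Derivatives at doses $0$ and $1$ are one-sided. For a closed interval $J\subseteq[0,1]$, ``near $J$'' means for all doses in some relatively open subset of $[0,1]$ containing $J$.

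\section{Proofs of Lemma~\ref{lem:key}, Theorem~\ref{thm:id}, and Corollary~\ref{cor:miles}}\label{app:id}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
Let $g$ be a continuous function of $(v_0,\dots,v_j)$ with polynomial growth. For $v=(v_0,\dots,v_{j-1})$, define
\[
T_jg(v)=\begin{cases}
\E\big[g(v,f_j(v))\big] & \text{if $j$ is not on $\pi$},\\[1mm]
\E\big[g(v,f_j(v))\,\frac{\partial f_j}{\partial v_i}(v)\big] & \text{if $(i,j)$ is an edge of $\pi$}.
\end{cases}
\]
By \eqref{eq:growth}, the integrand is bounded by a polynomial in $K$ times a polynomial in $|v|$. Dominated convergence shows that $T_jg$ is again continuous with polynomial growth.

The values $V_0(x),\dots,V_{j-1}(x)$, and the factors of $W_\pi(x)$ for edges ending before $j$, are functions of $f_1,\dots,f_{j-1}$. They are therefore independent of $f_j$. Integrating out $f_n,f_{n-1},\dots,f_1$ in turn gives
\[
\E\big[g(V_0(x),\dots,V_n(x))\,W_\pi(x)\big]=(T_1T_2\cdots T_ng)(x).
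\]
It remains to show that each operator $T_j$ is determined by $P_j$. This is clear when $j$ is not on $\pi$. Otherwise, put $G(v,u)=\int_0^u g(v,u')\,du'$. For fixed $v$, the function $w\mapsto G(v,f_j(w))$ has $i^{\text{th}}$ partial derivative $g(v,f_j(w))\frac{\partial f_j}{\partial v_i}(w)$, which is locally bounded by a polynomial in $K$. Differentiating under the expectation, we obtain
\[
T_jg(v)=\frac{\partial}{\partial w_i}\bigg|_{w=v}\int G(v,u)\,P_j(du\mid w).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:id} and Corollary~\ref{cor:miles}]
As a function of the doses $(x_\pi)$, $V^{(n)}$ is $C^1$. It and its gradient are bounded by a polynomial in $K$, so we may differentiate under the expectation.

When all doses equal $x$, induction gives $V^\sigma=V_j(x)$ for every $\sigma$ starting at $j$. The dose $x_\pi$ occurs exactly once in the recursion, and it reaches $V^{(n)}$ through the successive suffixes of $\pi$. By the chain rule, $\partial V^{(n)}/\partial x_\pi=W_\pi(x)$ on the diagonal. Lemma~\ref{lem:key} with $g=1$ now proves i.

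For any $\Pi$, the chain rule also gives
\[
\sum_{\pi\in\Pi}\IG_\pi=\int_0^1\E\,\frac{\partial h_\Pi}{\partial t}(x,x)\,dx,
\]
which proves iii. If $\Pi$ contains all paths, then $h_\Pi(s,t)=V_n(t)$, which proves ii. If $\Pi$ is the set of paths through $M$, then $h_\Pi=h_f$ and the sum is $I^{\IG}$. The remaining paths sum to $D^{\IG}$ by completeness. Both effects are thus identifiable, and axioms 2--6 were verified after their definition.
\end{proof}

\section{Proof of Theorem~\ref{thm:cont}}\label{app:cont}
\begin{proof}
Write $p(x)=(x,Z(x))$. By independence, the conditional expectation of $h_f(s,t)$ given the trajectory $Z(\cdot)$ is $Q(p(s),p(t))$. In particular $H(x,x)=\E Q(p(x),p(x))$. Identifiability and completeness are now immediate. Put $c=a-\partial B/\partial x$, which is continuous with polynomial growth. By Fubini's theorem $I=\E\,\iota$, where
\[
\iota=B(p(1))-B(p(0))+\int_0^1c(p(x))\,dx .
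\]
If the model is also in $\M$, the chain rule gives $\iota=\int_0^1[a(p(x))+b(p(x))Z'(x)]\,dx$. The integrand has expectation $\frac{\partial H}{\partial t}(x,x)$, so $I=I^{\IG}$.

We turn to monotonicity, which implies the sharp null. Fix a continuous trajectory. For a partition $0=t_0<\dots<t_N=1$, write $p_i=p(t_i)$ and
\[
S=\sum_{i=0}^{N-1}\big[Q(p_i,p_{i+1})-Q(p_i,p_i)\big].
\]
We claim that there are partitions for which $S$ is arbitrarily close to $\iota$.

Let $R(p,p')=Q(p,p')-B(p')$. At $p'=p$ we have $\partial R/\partial z'=0$ and $\partial R/\partial x'=c(p)$. Let $\omega$ be a non-decreasing modulus of continuity for these two derivatives, with $p,p'$ in the rectangle $[0,1]\times[\min Z,\max Z]$. If $p'-p=(\Delta x,\Delta z)$ with $\Delta x\ge0$, then changing first $z'$ and then $x'$ gives
\begin{equation}\label{eq:step}
\big|R(p,p')-R(p,p)-c(p)\Delta x\big|\le\omega(|\Delta z|)\,|\Delta z|+\omega(\Delta x+|\Delta z|)\,\Delta x .
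\end{equation}

Start with a partition of mesh at most $\delta$, and let $L$ be the sum of the absolute increments of $Z$ over it. In each of its intervals, choose levels spaced at most $\eta$ apart that lead monotonically from the value of $Z$ at the left endpoint to its value at the right endpoint. Add to the partition the first time in that interval at which each intermediate level is reached. By continuity, these times exist and occur in the order of the levels. The refined partition has $|\Delta z|\le\eta$ at every step, and its absolute increments still sum to $L$.

Summing \eqref{eq:step} over the refined partition, the terms in $B$ telescope, and
\[
\Big|S-B(p(1))+B(p(0))-\sum_ic(p_i)(t_{i+1}-t_i)\Big|\le\omega(\eta)L+\omega(\delta+\eta).
\]
The sum on the left is a Riemann sum of mesh at most $\delta$ for the continuous function $c\circ p$. Choosing first $\delta$ and then $\eta$ small proves the claim.

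Suppose $h_f$ is almost surely non-decreasing in $t$. By Fubini's theorem, so is $Q(p(s),p(t))$ for almost every trajectory. Every term of every $S$ is then non-negative, so $\iota\ge0$ and $I\ge0$. Next,
\[
Q(p(1),p(1))-Q(p(0),p(0))-S=\sum_i\big[Q(p_{i+1},p_{i+1})-Q(p_i,p_{i+1})\big].
\]
If $h_f$ is almost surely non-decreasing in $s$, the right side is non-negative. Letting $S\to\iota$ and taking expectations gives $D\ge0$. The non-increasing cases follow by reversing the inequalities.
\end{proof}

\section{Identifiability Forces Locality}\label{app:local}

\subsection{Setup}
Assume that $I$ is linear and satisfies the sharp null. Fix all mechanisms of a unit except $f_Y$. If two outcome mechanisms give the same $h_f$, their difference has indirect effect zero, so they have the same $I$. Under completeness they also have the same $D$. We may therefore replace $f_Y$ by
\[
y(x,m)=f_Y(x,Z(x),m),
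\]
which is a mechanism that ignores the confounders. We write $I(f_M,y)$ and $D(f_M,y)$ for the effects, or $I(f_1,f_M,y)$ when $f_1$ also varies. Let $\mu(x)=f_M(x,Z(x))$ be the trajectory of the mediator. The integrated effects of the unit are
\begin{equation}\label{eq:unit}
D^{\IG}=\int_0^1\frac{\partial y}{\partial x}(x,\mu(x))\,dx,\qquad
I^{\IG}=\int_0^1\frac{\partial y}{\partial m}(x,\mu(x))\,\mu'(x)\,dx .
\end{equation}

Call $I$ \textit{local} if, for any fixed confounder mechanisms, $I(f_M,y)=I(\tilde f_M,y)$ whenever there is a closed interval $J$ such that $y(x,\cdot)=0$ for $x\notin J$ and $f_M=\tilde f_M$ near $J$. The total effect $y(1,\mu(1))-y(0,\mu(0))$ is the same for two such units. So if $I$ is local and completeness holds, $D$ is local too.

\subsection{The Locality Lemma}
\begin{lemma}\label{lem:local}
Let $k\ge1$. If $I$ satisfies identifiability on $\M$, sharp null, averaging, and linearity, then $I$ is local.
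\end{lemma}

\begin{proof}
Fix $J$ and $y$ with $y(x,\cdot)=0$ for $x\notin J$. Each model below has only one random mechanism, and so belongs to $\M$. All cutoff functions are smooth and bounded, with bounded derivatives.

\underline{Step 1}: We show that if $\chi\in C^1[0,1]$ vanishes near $J$, then for every $f_M$,
\begin{equation}\label{eq:moveZ}
I(f_1,f_M,y)=I(f_1+\chi,f_M,y).
\end{equation}
Choose a cutoff $\varphi$ with $\varphi=1$ on $J$ and $\varphi\chi\equiv0$. Choose a cutoff $\psi$ on $\R$ with $\psi(0)=1$ and $\psi(1)=0$. Use the outcome mechanism
\[
F(x,z,m)=y(x,m)\,\psi(z_1-f_1(x)).
\]
Consider two models whose first mechanisms are uniform on the pairs
\[
(f_1,\ f_1+\varphi+\chi)\qquad\text{and}\qquad(f_1+\chi,\ f_1+\varphi).
\]
At each dose either $\varphi$ or $\chi$ vanishes, so the models have the same kernels. For the first unit of each pair, $F(x,Z(x),m)=y(x,m)$ for all $x$ and $m$. For the second unit of each pair, $F(x,Z(x),m)\equiv0$, so its indirect effect is zero. Identifiability and averaging give \eqref{eq:moveZ}.

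\underline{Step 2}: We show that $I(f_M+\rho,y)=I(f_M,y)$ for every mechanism $\rho(x,z)$ that vanishes when $x$ is in a neighborhood $N$ of $J$. Using a cutoff in $z_1$, write $\rho$ as the sum of two such mechanisms, one vanishing for $z_1\le-1$ and one for $z_1\ge1$. We can add them one at a time, and the two cases are symmetric. So assume that $\rho=0$ for $z_1\le-1$.

Choose a cutoff $\alpha(x)$ equal to $1$ outside $N$ and to $0$ on a smaller neighborhood $N'$ of $J$. Choose a cutoff $\beta(z_1)$ equal to $1$ for $z_1\ge-1$ and to $0$ for $z_1\le-2$. Then $\alpha\beta=1$ wherever $\rho\ne0$. Put $g=\alpha\beta f_M$, and consider two models whose mediator mechanisms are uniform on the pairs
\[
(f_M+\rho,\ g)\qquad\text{and}\qquad(f_M,\ g+\rho).
\]
At each point either $\rho=0$ or $g=f_M$, so the models have the same kernels. Hence
\begin{equation}\label{eq:moveM}
I(f_1,f_M+\rho,y)-I(f_1,f_M,y)=I(f_1,g+\rho,y)-I(f_1,g,y).
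\end{equation}
Now choose $\chi\in C^1[0,1]$ vanishing near $J$ with $f_1+\chi\le-2$ outside $N'$. By Step 1, we may replace $f_1$ by $f_1+\chi$ in both terms on the right of \eqref{eq:moveM}. Along the new trajectory of the confounders, $\alpha\beta=0$ at every dose, and so $g=\rho=0$. In both units the mediator is then identically zero. By the sharp null both terms vanish, as required.
\end{proof}

\subsection{Short Dose Intervals}\label{app:cut}
Both characterizations use the following construction. Fix a unit and $\delta>0$. Choose finitely many smooth $\theta_i\ge0$ that sum to $1$ on $[0,1]$, where $\theta_i$ vanishes outside an interval $J_i=[c_i,d_i]\subseteq[0,1]$ of length at most $\delta$. Let $\alpha_i:[0,1]\to[0,1]$ be continuous, equal to $1$ near $J_i$, and equal to $0$ at distance at least $\delta$ from $J_i$. Define
\[
\tau_i(x)=c_i+\int_{c_i}^x\alpha_i(u)\,du,\qquad f_M^i(x,z)=f_M(x,z)+\mu(\tau_i(x))-\mu(x).
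\]
The map $\tau_i:[0,1]\to[0,1]$ is $C^1$ and non-decreasing. It is the identity near $J_i$, and its values lie within $\delta$ of $J_i$. Thus $f_M^i=f_M$ near $J_i$, and the mediator trajectory under $f_M^i$ is $\mu\circ\tau_i$. Given $\epsilon>0$, uniform continuity allows us to choose $\delta$ so that
\begin{equation}\label{eq:close}
\big|\nabla y(s,\mu(\tau_i(t)))-\nabla y(s,\mu(s))\big|\le\epsilon\qquad\text{for all $i$, $s\in J_i$, and $t\in[0,1]$.}
\end{equation}

\section{Proof of Theorem~\ref{thm:pair}}\label{app:pair}
\begin{proof}
(ii. $\Rightarrow$ i.) This is Corollary~\ref{cor:miles}.

(i. $\Rightarrow$ ii.) Monotonicity implies the sharp null, so Lemma~\ref{lem:local} shows that $I$ and $D$ are local. We make no further use of identifiability. By averaging and completeness, it suffices to prove $D=D^{\IG}$ for a unit.

If the outcome is a function of $m$ only, then $D=0$ by the sharp null. If it is a function $G(x)$ of the dose only, then $I=0$, and so $D=G(1)-G(0)$.

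Fix $\epsilon>0$, take the construction of Appendix~\ref{app:cut}, and put
\begin{align*}
y_i(x,m)&=\int_0^x\theta_i(u)\frac{\partial y}{\partial x}(u,m)\,du\\
&=\theta_i(x)y(x,m)-\theta_i(0)y(0,m)-\int_0^x\theta_i'(u)y(u,m)\,du .
\end{align*}
The second expression shows that $y_i$ is a mechanism. Since $y=y(0,\cdot)+\sum_iy_i$, we have $D(f_M,y)=\sum_iD(f_M,y_i)$.

We next replace $f_M$ by $f_M^i$ in the $i^{\text{th}}$ term. Let $g_i$ equal $f_M^i$ for $x\le d_i$ and $f_M$ for $x\ge c_i$. This is a mechanism because the two agree near $J_i$. The function $y_i$ vanishes outside $[c_i,1]$, and $g_i=f_M$ near that interval. The function $\bar y_i=y_i-y_i(d_i,\cdot)$ vanishes outside $[0,d_i]$, and $g_i=f_M^i$ near that interval. As $y_i-\bar y_i$ is a function of $m$ only, locality gives
\[
D(f_M,y_i)=D(g_i,y_i)=D(g_i,\bar y_i)=D(f_M^i,\bar y_i)=D(f_M^i,y_i).
\]

Let $w(x)=\frac{\partial y}{\partial x}(x,\mu(x))$ and $G_i^\pm(x)=\int_0^x\theta_i(u)(w(u)\pm\epsilon)\,du$. For the unit with mediator mechanism $f_M^i$ and outcome $y_i-G_i^-$, inequality \eqref{eq:close} yields
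\[
\frac{\partial h_f}{\partial s}(s,t)=\theta_i(s)\Big[\frac{\partial y}{\partial x}\big(s,\mu(\tau_i(t))\big)-w(s)+\epsilon\Big]\ge0 .
\]
This derivative is likewise non-negative for the outcome $G_i^+-y_i$. By monotonicity and linearity,
\[
\int_0^1\theta_i\,(w-\epsilon)\,dx\ \le\ D(f_M^i,y_i)\ \le\ \int_0^1\theta_i\,(w+\epsilon)\,dx .
\]
Summing over $i$ and using \eqref{eq:unit} gives $|D(f_M,y)-D^{\IG}|\le\epsilon$. Since $\epsilon$ was arbitrary, the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{thm:single}}\label{app:single}
\begin{proof}
(ii. $\Rightarrow$ i.) Full mediation and continuity follow from \eqref{eq:unit}, and the other axioms from Corollary~\ref{cor:miles}.

(i. $\Rightarrow$ ii.) By Lemma~\ref{lem:local}, $I$ is local, and again this is the only use of identifiability. By averaging it suffices to treat a unit.

\underline{Case 1}: Suppose $\mu$ is non-decreasing. The map $u\mapsto I(f_M,u(x)m)$ is linear on $C^1[0,1]$, and it is non-negative on non-negative $u$ by monotonicity. It is therefore bounded in the supremum norm, and equals $\int u\,d\lambda$ for a finite positive measure $\lambda$ on $[0,1]$.

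Let $w(x)=\frac{\partial y}{\partial m}(x,\mu(x))$. Fix $\epsilon>0$, choose $u\in C^1[0,1]$ with $|u-w|\le\epsilon$, and take the construction of Appendix~\ref{app:cut}. Consider the unit with mediator mechanism $f_M^i$ and outcome $\theta_i(x)[y(x,m)-(u(x)-2\epsilon)m]$. By \eqref{eq:close},
\[
\frac{\partial h_f}{\partial t}(s,t)=\theta_i(s)\Big[\frac{\partial y}{\partial m}\big(s,\mu(\tau_i(t))\big)-u(s)+2\epsilon\Big](\mu\circ\tau_i)'(t)\ge0 .
\]
Its indirect effect is non-negative, and by locality this remains true with $f_M$ in place of $f_M^i$. Summing over $i$ gives $I(f_M,y)\ge\int(u-2\epsilon)\,d\lambda$. In the same way, $I(f_M,y)\le\int(u+2\epsilon)\,d\lambda$. Letting $\epsilon\to0$, we find for every $y$ that
\[
I(f_M,y)=\int\frac{\partial y}{\partial m}(x,\mu(x))\,d\lambda(x).
\]
Apply this to a polynomial $y=G(m)$. Full mediation gives $\int G'(\mu)\,d\lambda=G(\mu(1))-G(\mu(0))$, so the image of $\lambda$ under $\mu$ is Lebesgue measure on $[\mu(0),\mu(1)]$. Since
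\[
\{\mu<\mu(x)\}\subseteq[0,x]\subseteq\{\mu\le\mu(x)\},
\]
we get $\lambda([0,x])=\mu(x)-\mu(0)$ for all $x$. Thus $d\lambda=\mu'\,dx$ and $I=I^{\IG}$. If $\mu$ is non-increasing, the same argument applies with a negative measure and reversed inequalities.

\underline{Case 2}: Suppose every dose has a neighborhood on which $\mu$ is monotone. By compactness, for small $\delta$ each $\mu\circ\tau_i$ is monotone on $[0,1]$. Locality and Case 1 give
\[
I(f_M,y)=\sum_iI(f_M^i,\theta_iy)=\sum_i\int_0^1\theta_i(x)\frac{\partial y}{\partial m}(x,\mu(x))\,\mu'(x)\,dx=I^{\IG}.
\]

\underline{Case 3}: For general $\mu$, define $\mu_r$ by $\mu_r(0)=\mu(0)$ and $\mu_r'=\operatorname{sign}(\mu')\max(|\mu'|-1/r,0)$. Then $\mu_r\to\mu$ in $C^1[0,1]$. On an interval where $\mu'$ varies by less than $2/r$, the derivative $\mu_r'$ cannot take both signs. So Case 2 applies to the mechanism $f_M+\mu_r-\mu$, whose trajectory is $\mu_r$. Continuity of $I$ and of $I^{\IG}$ finishes the proof.
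\end{proof}

\section{Proof of Theorem~\ref{thm:sw}}\label{app:sw}
\begin{proof}
Suppose either set of axioms holds on $\M^{sw}$. We first show that $I$ is local, now for any $k\ge0$. Fix the confounder mechanisms. Let $y(x,\cdot)=0$ for $x\notin J$, and let $f_M=\tilde f_M$ near $J$. Consider the two models in which the last two mechanisms are uniform on
\[
\big((f_M,y),\ (\tilde f_M,-y)\big)\qquad\text{and}\qquad\big((f_M,-y),\ (\tilde f_M,y)\big).
\]
They have the same kernels. At a point whose dose is in $J$, only the value of the outcome mechanism can be random. At any other point, only the value of the mediator mechanism can be random. Both models therefore lie in $\M^{sw}$. By averaging and linearity, their indirect effects are $\pm\frac12[I(f_M,y)-I(\tilde f_M,y)]$. Identifiability makes these equal, so $I$ is local.

Appendices~\ref{app:pair} and~\ref{app:single} use identifiability only to obtain locality. Hence $I=I^{\IG}$ on units, and on all of $\M^{sw}$ by averaging.

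Finally, let $U_1,U_2$ be independent standard Gaussians and put $\xi(x)=U_1\cos x+U_2\sin x$. Set all confounders to zero, and compare the models
\[
M=\xi(x),\quad Y=M\,\xi'(x)\qquad\text{and}\qquad M=U_1,\quad Y=M\,U_2 .
\]
For each $x$, the variables $\xi(x)$ and $\xi'(x)$ are independent standard Gaussians. So both models lie in $\M^{sw}$ and have the same kernels. By \eqref{eq:unit}, the first has $I^{\IG}=\int_0^1\E\,\xi'(x)^2\,dx=1$, and the second has $I^{\IG}=0$. This contradicts identifiability.
\end{proof}

\end{document}
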